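# Probability-One Homotopies for Variational Inequalities over Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far the probability-one homotopy theory for complementarity problems extends when the box is replaced by an arbitrary compact convex set and the projection is not smoothed. For a $C^2$ function $F$, the standard homotopy has a simple zero curve from almost every starting point if the set has dimension at most three, or if $\nabla F(x)$ is never negative definite on a plane orthogonal to $F(x)\neq0$. For gradient mappings in four or more variables, the latter condition is also necessary if every compact convex set is allowed. We then construct one problem in $\mathbb R^4$, with $F$ affine and a unique solution, on which a whole class of homotopies fails. For any homotopy that uses the exact normal cone and is strictly differentiable at the solution, with a parameter derivative not normal to the set, every component of the zero set that reaches the solution branches infinitely often. Finally, an explicit piecewise linear term restores the simple zero curve for every compact convex set and every Lipschitz $F$.

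**Keywords:** Variational inequalities, homotopy methods, convex sets, branching.

## 1 Introduction

This paper concerns the guarantee behind the probability-one homotopy methods of Chow, Mallet-Paret and Yorke [7]: for almost every starting point, there is a single curve to follow. For complementarity problems and variational inequalities, the proof by Sard's theorem breaks down, because the equations involve the projection onto the feasible set.

Several ways around this difficulty are known. Billups [4] and Billups and Watson [5] smooth the equations when the set is a box. Sellami and Robinson [14] keep the exact projection onto a polyhedron and use piecewise smooth continuation [2]. Watson [15] treats smooth constraints, and Attias et al. [3] give a quantitative analysis on the ball. Each of these theories needs a set with special structure. Billups [4] explains why one would prefer to work with the nonsmooth equations themselves. We ask whether convexity alone makes this possible.

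The answer, for compact convex sets, has four parts.

1. For $F\in C^2$, the classical guarantee holds for every set of dimension at most three. It holds in all dimensions under a condition that allows $F$ one nonmonotone direction orthogonal to $F(x)$ (Theorem 3.2).
2. For $F=\nabla f$ with $f\in C^3$ and $n\ge4$, this condition is exact. If it fails at even one point, then for some set and an open set of starting points, the zero set branches and leads to two different strict local minimizers (Theorem 4.3).
3. Changing the start system does not help. One affine problem in $\mathbb R^4$ forces branching for every homotopy that uses the exact normal cone and is strictly differentiable, with a non-normal parameter derivative, at the solution (Theorem 4.5). For the standard homotopy, this covers every starting point off one line.
4. Making the homotopy less smooth does help. Adding a sawtooth term restores the guarantee for every set and every Lipschitz $F$ (Theorem 5.1).

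The closest earlier work is that of Alberti, Bianchini and Crippa [1]. They used Moore's triod theorem [11] to exclude branching in almost all level sets of planar Lipschitz functions. They also constructed maps from $\mathbb R^3$ to $\mathbb R^2$ whose level sets branch for an open set of values. Lemma 3.3 is their argument. Our constructions require more than their example, since the map must come from a convex function and the branching must survive every perturbation of small Lipschitz norm. The covering argument giving this stability is modeled on the blenders of Bonatti and Díaz [6].

Section 2 collects background material. Section 3 proves the positive result, and Section 4 constructs the branching examples. Section 5 describes the sawtooth homotopy, and Section 6 gives conclusions.

## 2 Background

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with normal cone $N_C$ and Euclidean projection $P$. The variational inequality VI$(F,C)$ asks for $x\in C$ with $-F(x)\in N_C(x)$. When $C$ is a box, this is the mixed complementarity problem.

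The *Lipschitz norm* of a map is its supremum norm plus its Lipschitz constant. A map is *negligible* at a point if it vanishes there and its Lipschitz constant tends to zero on shrinking neighborhoods of the point. A map is *strictly differentiable* at a point if it differs from an affine map by a negligible one.

### 2.1 Homotopy Maps

The map $z\mapsto(x,u)=(Pz,z-Pz)$ is a bi-Lipschitz parameterization of the graph of $N_C$. Solutions of VI$(F,C)$ correspond to zeros of Robinson's normal map [13],
$$F_C(z):=F(Pz)+z-Pz .$$
The *standard homotopy* with starting point $a\in\mathbb R^n$ is
$$\rho_a(\lambda,z):=\lambda F_C(z)+(1-\lambda)(z-a)=\lambda F(x)+u+(1-\lambda)(x-a).\tag{1}$$
We write $Z_a$ for its zero set in $[0,1)\times\mathbb R^n$, and $\Gamma_a$ for the component of $Z_a$ containing $(0,a)$. If $C$ is compact and $F$ is continuous, then $Z_a$ is bounded.

Put $t=\lambda/(1-\lambda)$. For locally Lipschitz $F$, the set $Z_a$ is locally bi-Lipschitz equivalent to the set of pairs $(t,x)$ with $t\ge0$ and
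$$a-x-tF(x)\in N_C(x).\tag{2}$$
It is likewise equivalent to the level set $G^{-1}(a)$ of
$$G(t,z):=z+tF(Pz),\qquad t\ge 0,\tag{3}$$
where now $z=a-tF(x)$. We pass freely among these descriptions. Condition (2) involves only the components of $a-x$ and $F(x)$ parallel to the affine hull of $C$.

One may also apply the homotopy of [7] to the natural residual $\xi-P(\xi-F(\xi))$, which for a box is the median reformulation in [4]. Substituting $\xi=\lambda x+(1-\lambda)a$ turns that homotopy equation into
$$F(\lambda x+(1-\lambda)a)+u+(1-\lambda)(x-a)=0,\qquad u\in N_C(x).\tag{4}$$

### 2.2 Lipschitz Maps

We use three consequences of Rademacher's theorem and the area and coarea formulas [10].

- **(L1)** Almost every level set of a locally Lipschitz map from $\mathbb R^{n+1}$ to $\mathbb R^n$ has locally finite length.
- **(L2)** For a locally Lipschitz map between Lipschitz manifolds of equal dimension, almost every value is *regular*: the map is differentiable with nonsingular derivative at each preimage. The preimage of almost every value also misses any prescribed null set.
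- **(L3)** A locally Lipschitz map has derivative zero at almost every point of its zero set.

### 2.3 Curves, Triods and Junctions

A *continuum* is a compact connected set. An *endpoint* of a set is a point having a relative neighborhood homeomorphic to $[0,1)$, with the point corresponding to $0$.

**Definition 2.1** *A* simple curve *is a set homeomorphic to $[0,\infty)$. A* triod *is a set homeomorphic to the letter Y. A* junction *is a continuum with at least three endpoints. A set* branches *if it contains a junction.*

A simple curve does not branch. We use the Brouwer degree [8] and the following facts about continua; see [12] and [1, Section 2].

- In a compact metric space, a component is the intersection of the clopen sets containing it.
- A continuum of finite length is arcwise connected. If it contains no triod, it is a point, an arc or a simple closed curve.

**Lemma 2.2** *Let $\rho:[0,1]\times\mathbb R^n\to\mathbb R^n$ be continuous. Suppose $\rho(0,\cdot)$ has a unique zero $z^0$, of nonzero degree. Let $Z$ be the zero set in $\lambda<1$, and let $\Gamma$ be the component of $(0,z^0)$.*

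1. *$\Gamma$ is not compact. If it is bounded, its closure therefore contains a zero of $\rho$ with $\lambda=1$.*
2. *If $Z$ has locally finite length, then $\Gamma$ is arcwise connected. If also $Z$ contains no triod and $(0,z^0)$ is an endpoint of $Z$, then $\Gamma$ is a simple curve.*

**Proof** If $\Gamma$ were compact, it would lie in a compact, relatively open subset of $Z$. The degree of $\rho(\lambda,\cdot)$ around this subset would be independent of $\lambda$. But it is nonzero at $\lambda=0$ and zero near $\lambda=1$.

For the second part, let $B$ be a small closed ball of radius $r$ about $p\in\Gamma$. Since $\Gamma$ is connected, locally compact and not compact, every component of $\Gamma\cap B$ reaches $\partial B$. Those that come within $r/2$ of $p$ have length at least $r/2$, so there are finitely many of them. The one containing $p$ is thus a neighborhood of $p$ in $\Gamma$, and it is a continuum of finite length.

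It follows that $\Gamma$ is arcwise connected. If there are no triods, $\Gamma$ is a connected, noncompact one-dimensional manifold with a boundary point, hence a half-line. □

Along a bounded simple curve $\Gamma$ we have $\lambda\to1$, and every accumulation point at $\lambda=1$ is a zero of $\rho(1,\cdot)$.

## 3 Simple Zero Curves

The following condition is much weaker than monotonicity.

**Assumption 3.1** *There is no point $x$ with $F(x)\ne0$ at which the form $h\mapsto h^\top\nabla F(x)h$ is negative definite on a two-dimensional subspace orthogonal to $F(x)$.*

For $F=\nabla f$, it says that the level surfaces of $f$ have at most one negative principal curvature at each noncritical point.

**Theorem 3.2** *Let $F:\mathbb R^n\to\mathbb R^n$ be $C^2$, and let $C$ be nonempty, closed and convex. For almost every $a$, the set $\Gamma_a$ is arcwise connected and has locally finite length. Suppose in addition that*

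1. *$\dim C\le3$, or*
2. *Assumption 3.1 holds at the points of $C$.*

*Then $\Gamma_a$ is a simple curve for almost every $a$. If $C$ is compact, then $\lambda\to1$ along this curve, and its accumulation points at $\lambda=1$ solve* VI$(F,C)$.

The proof replaces Sard's theorem by plane topology. Call a point with $t>0$ *planar* if it has a neighborhood $U$, and there is a direction $\ell\in\mathbb R^n$, such that $U\cap G^{-1}(L)$ has a continuous injection into $\mathbb R^2$ for every line $L$ parallel to $\ell$.

**Lemma 3.3** *For almost every $a$, no triod in $G^{-1}(a)$ has its center at a planar point.*

**Proof** Countably many of the neighborhoods $U$ cover the planar points. It suffices to show that, for each of them, the set $A$ of values $a$ for which $U\cap G^{-1}(a)$ contains a triod is null.

The embeddings of a fixed triod into $U$ along which $G$ is constant form a Polish space in the uniform topology. The set $A$ is a continuous image of this space, so it is measurable. By Moore's theorem [11], a family of disjoint triods in the plane is countable. Hence $A$ meets each line parallel to $\ell$ in a countable set, and Fubini's theorem applies. □

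**Proof of Theorem 3.2** Near $(0,a)$, the contraction principle shows that $G^{-1}(a)$ is a graph over $t\ge0$. So $(0,a)$ is an endpoint. By (L1) and Lemma 2.2, it remains to exclude triods. Consider a possible center $(t_0,z_0)$ with $t_0>0$, and put $x_0=Pz_0$ and $F_0=F(x_0)$.

If $F_0=0$, then $z_0=a$. By (L3), we may assume $F(Pz)=o(|z-a|)$. Nearby zeros satisfy $z-a=-tF(Pz)$, so they have $z=a$ and lie on a segment. From now on, let $F_0\neq0$.

**Hypothesis 2.** Choose a unit vector $\ell$ such that $h^\top\nabla F(x_0)h\ge0$ whenever $h$ is orthogonal to both $F_0$ and $\ell$. For $K$ large,
$$|h|^2+t_0h^\top\nabla F(x_0)h+K(F_0^\top h)^2+K(\ell^\top h)^2\ge\tfrac12|h|^2\quad\text{for all }h.\tag{5}$$
On the preimage of a line parallel to $\ell$, write $G=b+\sigma\ell$ and $x=Pz$. Consider the map
$$(t,z)\mapsto(t-KF_0^\top x,\ \sigma+K\ell^\top x).$$
Suppose two points near $(t_0,z_0)$ have the same image. Denote differences by $\Delta$, and put $h=\Delta x$. Then $\Delta t=KF_0^\top h$ and $\Delta\sigma=-K\ell^\top h$. Monotonicity of $N_C$ gives
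$$0\ge h^\top\bigl(h+\Delta(tF(x))-\Delta\sigma\,\ell\bigr).$$
In a small enough neighborhood, the right side differs from the left side of (5) by at most $|h|^2/4$. Thus $h=0$, and then $\Delta t$, $\Delta\sigma$ and $\Delta z$ vanish. The point is planar, and Lemma 3.3 applies.

**Hypothesis 1.** By (2), we may restrict the problem to the affine hull of $C$. If the dimension is less than three, we multiply $C$ by a Euclidean space and give $F$ zero components in the new directions. So assume that $n=3$ and that $C$ has interior.

Let $\Sigma$ be the surface of points at distance one from $C$. For $y\in\Sigma$, put $\nu(y)=y-Py$ and write
$$F(Py)=\beta(y)\nu(y)+E(y),\qquad E(y)\perp\nu(y).$$
Define $N(y,\sigma)=Py+\sigma\nu(y)$ on $\Sigma\times\mathbb R$. By Sard's theorem, (L2) and (L3), almost every $a$ has the following properties.

- (a) It is a regular value of $(t,x)\mapsto x+tF(x)$ on $\mathbb R\times\mathbb R^3$.
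- (b) It is a regular value of the restriction of this map to $\mathbb R\times\partial C$, and $C$ has a unique unit normal at each preimage.
- (c) It is a regular value of $N$. At each preimage $(y,\sigma)$ with $E(y)=0$, the derivative of $E$ is zero.

If $z_0\in\operatorname{int}C$, then (a) excludes a triod. Otherwise, let $\nu_0$ be the direction of $z_0-x_0$, or the unique unit normal if $z_0\in\partial C$. There are three cases.

**Case 1: $F_0$ is parallel to $\nu_0$.** Points near $z_0$ and outside $\operatorname{int}C$ have the form $z=Py+\mu\nu(y)$, with $\mu\ge0$ and $y$ near $y_0=x_0+\nu_0$. At such points,
$$G(t,z)=N(y,\mu+t\beta(y))+tE(y).$$
Here $E(y_0)=0$. By (c), the nearby zeros of this form have $y=y_0$ and a constant value of $\mu+t\beta(y_0)$.

If $z_0\notin C$, they lie on a segment. If $z_0\in\partial C$, they lie on a segment ending at $(t_0,z_0)$, because $\beta(y_0)\neq0$. In that case, (b) shows that the smooth curve given by (a) crosses $\mathbb R\times\partial C$ transversally, so it contributes exactly one more arc. Neither configuration contains a triod.

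**Case 2: $F_0$ and $\nu_0$ are independent, and $z_0\notin C$.** Let $\pi$ be the orthogonal projection onto their span. Write nearby points as $z=y+\sigma\nu_0$ with $y\in z_0+\nu_0^\perp$. If $\nu$ is a unit normal to $C$ at $Pz$, then $P(z+h\nu)=Pz$ for $h\ge0$. Therefore
$$|P(z+h\nu_0)-Pz|\le h|\nu-\nu_0|.\tag{6}$$
Near $z_0$, we can take $\nu$ close to $\nu_0$. So for fixed $y$, the map $(\sigma,t)\mapsto\pi G$ differs from $\sigma\nu_0+tF_0$ by a map with uniformly small Lipschitz constant, and it is injective. Hence $(t,z)\mapsto y$ is locally injective on every level set of $\pi G$, and the point is planar.

**Case 3: $F_0$ and $\nu_0$ are independent, and $z_0\in\partial C$.** By (b), there are $d\in\nu_0+\nu_0^\perp$ and $c\in\mathbb R$ with
$$(I+t_0\nabla F(x_0))d=\nu_0+cF_0 .$$
Near $z_0$, the boundary is a continuous graph in each of the directions $\nu_0$ and $d$. So each nearby point is uniquely $y+\sigma\nu_0$ with $\sigma\ge0$, or $y+\sigma d$ with $\sigma<0$, where $y\in\partial C$ depends continuously on the point.

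Use (6) for $\sigma\ge0$ and the smoothness of $F$ for $\sigma\le0$. For fixed $y$, the map $(\sigma,t)\mapsto\pi G$ then differs from the bi-Lipschitz map
$$\sigma\nu_0+(t+c\min(\sigma,0))F_0$$
by a map with uniformly small Lipschitz constant. The point is again planar.

Lemma 3.3 disposes of Cases 2 and 3. □

## 4 Branching

In this section, points of $\mathbb R^3$ are written $y=(v,s)$ with $v\in\mathbb R^2$, and $\hat e=(0,0,1)$. Points of $\mathbb R^4$ are written $x=(y,w)$.

### 4.1 A Stable Junction

Let $Q=[-1,1]^3$, and let
$$S(v)=\tfrac13v_1^3-v_1v_2^2=\tfrac13r^3\cos3\theta$$
be the monkey saddle, so that $|\nabla S(v)|=|v|^2$. For $c>0$, the function $S(v)-c^2v_1$ has two critical points, the saddles $(\pm c,0)$. We modify it inside $Q$ so that the two vertical lines of saddles are tied together.

**Lemma 4.1** *There are $c\in(0,1)$ and a function $\Psi\in C^{1,1}(Q)$, equal to $S(v)-c^2v_1$ near $\partial Q$, with the following property. If $R:Q\to\mathbb R^2$ has sufficiently small Lipschitz norm, then the set $\{\nabla_v\Psi=R\}$ has exactly four points on $\partial Q$, near $(\pm c,0,\pm1)$. These four points lie in one junction contained in the set.*

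**Proof** *Step 1: the cells.* Fix a small absolute constant $\eta>0$, then a large integer $N$, and put $\delta=\eta/(2N)$. Divide $[-\eta,\eta]^3$ into $N^3$ cubes of side $4\delta$, with centers $y_j=(v_j,s_j)$. The *cells* are the cubes $Q_j=y_j+\delta Q$.

Choose vectors $b_j$ in the disc $|b|\le\eta$ so that every point of the disc is within $\eta\delta/2$ of some $b_j$. This requires only $O(N^2)$ vectors, so $N^3$ suffice.

For small $\delta$ there is a smooth function $\kappa$ with
$$\kappa(r)=\frac{r^3}{3\delta}\ \ (r\le2\delta),\qquad\kappa(r)=\frac{r^3}{3}\ \ (r\ge\tfrac14),\qquad\kappa'(r)\ge\delta\ \ (r\ge\delta).$$
Then $3\kappa(r)/r\ge\delta$ for $r\ge\delta$. So $S_\delta:=\kappa(r)\cos3\theta$ satisfies $|\nabla S_\delta|\ge\delta$ for $r\geq\delta$.

Fix a smooth cutoff $\zeta$ equal to one for $|v|\le1/2$ and to zero for $|v|\ge3/4$. Define
$$S_j(v):=S(v)+\zeta(v)\bigl(b_j^\top v+S_\delta(v-v_j)-S(v)\bigr).$$
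For $|v|\ge1/2$ we have $\nabla S_j-b_j=\nabla S+O(\eta)$, with an absolute constant. For $|v|\le1/2$ we have $\nabla S_j-b_j=\nabla S_\delta(v-v_j)$. Since $\eta$ is small,
$$|\nabla S_j(v)-b_j|\ge\delta\qquad\text{whenever }|v-v_j|\ge\delta.\tag{7}$$

*Step 2: a cross section through each cell.* Number the squares over which the cells lie as $D_1,\dots,D_{N^2}$. Let $\omega$ be a continuous function on $[-1,1]^2$ that equals $l$ on $D_l$. If $Q_j$ lies over $D_l$, let $\Sigma_j$ be the graph of
$$h_j(v):=s_j+2\delta\tanh(l-\omega(v)).$$
This graph cuts $Q_j$ in its middle horizontal square. It misses every other cell, because $1<2\tanh1$ and $|h_j-s_j|<2\delta$. Different graphs are disjoint. Hence the compact sets $Q_j\cup\Sigma_j$ are pairwise disjoint.

Choose smooth cutoffs $\chi_j$ equal to one near these sets, with disjoint supports in $\{|s|<1/2\}$. Put
$$\Psi_0=S+\sum_j\chi_j(S_j-S).$$
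Then $\Psi_0=S$ near $\partial Q$, and $\Psi_0=b_j^\top v+\delta^2S((v-v_j)/\delta)$ near $Q_j$.

*Step 3: iteration.* Define $\Psi_{k+1}=\Psi_0$ outside the cells, and
$$\Psi_{k+1}(y)=b_j^\top v+\delta^2\Psi_k((y-y_j)/\delta)\qquad\text{on }Q_j.$$
These functions are smooth, and their Hessians have the same bound as that of $\Psi_0$. Successive differences are $O(\delta^k)$ in $C^1$. So they converge to a function $\Psi_\infty\in C^{1,1}(Q)$.

Call $R$ *admissible* if $|R|\le\eta$ and its Lipschitz constant is at most $\eta\delta/4$. For such $R$, there is a $j$ with $|R-b_j|\le\eta\delta$ on all of $Q$. The map
$$R'(y):=\bigl(R(y_j+\delta y)-b_j\bigr)/\delta$$
is again admissible, and
$$(\nabla_v\Psi_\infty-R)(y_j+\delta y)=\delta\,(\nabla_v\Psi_\infty-R')(y).\tag{8}$$
Repeating this choice gives nested cubes that shrink to a point $y^*$, which depends on $R$.

*Step 4: flux.* Let $W=\{\nabla_v\Psi_\infty=R\}$. This set misses the lateral faces of $Q$. Let $Y$ be a clopen subset of $W$. Choose a relatively open set $O\subset Q$ whose closure misses the lateral faces, with $O\cap W=\bar O\cap W=Y$.

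For continuous $h:[-1,1]^2\to[-1,1]$, consider the degree at zero of
$$v\mapsto(\nabla_v\Psi_\infty-R)(v,h(v))\qquad\text{on }\{v:(v,h(v))\in O\}.$$
By excision and homotopy invariance, it depends on neither $O$ nor $h$. Call it the *flux* of $Y$.

Compute the flux with $h=h_j$. By (7), all points of $W\cap\Sigma_j$ lie in the interior of $Q_j$. By (8), the flux of $Y$ therefore equals the flux, with respect to $R'$, of the rescaled set $Y\cap Q_j$. It follows that a clopen set with nonzero flux meets all the nested cubes, and so contains $y^*$.

*Step 5: conclusion.* Put $c^2=\eta/2$ and $\Psi=\Psi_\infty-c^2v_1$. If $R$ has small Lipschitz norm, then $R+(c^2,0)$ is admissible. Near each horizontal face, the contraction principle shows that $\{\nabla_v\Psi=R\}$ consists of two graphs over $s$. Each meets the face in a zero of degree $-1$.

A clopen set containing one of these four zeros therefore has negative flux, and contains $y^*$. So all four lie in the component of $y^*$, and they are endpoints of it. □

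### 4.2 Attaching Arcs to the Junction

We next attach three arcs of minimizers to the junction, one leading upward and two leading downward.

**Lemma 4.2** *There are a function $g\in C^{1,1}(\mathbb R^3)$, a compact set $B_0$, and distinct points $y^i=(v^i,0)$, $i=1,2$, such that*
$$g=\tfrac12|v|^2\ \text{ outside }B_0,\qquad g=\tfrac12|v-v^i|^2\ \text{ near }y^i,\qquad\partial_sg=0\ \text{ on }\{s=0\},$$
*and the following holds.*

*Let $B$ be a closed ball centered on the $s$-axis with $B_0\subset\operatorname{int}B$. Let $\psi=\varepsilon g+k(s)$, with $\varepsilon>0$ and $k$ smooth. Suppose $p,e:B\to\mathbb R^3$ are sufficiently close in Lipschitz norm to $\nabla\psi$ and $\hat e$, respectively. Put*
$$W=\{y\in B: p(y)\text{ is a multiple of }e(y)\}.$$
*Then:*

1. *$W$ meets $\partial B$ in exactly two points, one near each pole.*
2. *$W$ contains a continuum $X\subset\{s\ge0\}$ consisting of a junction and three attached arcs. One arc ends at the upper point of $W\cap\partial B$.*
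3. *$X\cap\{s\le1\}$ consists of the final portions of the other two arcs. These are $1$-Lipschitz graphs over $0\le s\le1$, near $v=v^1$ and $v=v^2$. If $p(y^i)=0$, the corresponding arc ends at $y^i$.*

**Proof** Extend $\Psi$ slightly beyond $Q$ by the formula $S(v)-c^2v_1$. Each of the four lines of saddles leaving $Q$ can be prolonged as follows. The function is prescribed only near the resulting arc.

Use coordinates $(\xi_1,\xi_2)$ centered at the saddle, along the negative and positive eigenvectors of its Hessian. First move vertically away from $Q$. On the way, interpolate to the function $(\xi_2^2-\xi_1^2)/2$, with a coefficient depending on $s$.

Next make a smooth U-turn in the plane $\xi_2=0$, onto a vertical line $\xi_1=\bar\xi$. Choose a smooth function $\vartheta(\xi_1,s)$ that vanishes with nonzero gradient along this curve. Take it equal to $-\xi_1$ near the first vertical part and to $\xi_1-\bar\xi$ near the second. This is possible because these two expressions have the same sign between the lines. Near the curve, use the function
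$$\int_0^{\xi_1}\vartheta(\xi,s)\,d\xi+\tfrac12\xi_2^2 .$$
Near the second vertical line $v=\bar v$, this equals $|v-\bar v|^2/2$ plus a function of $s$, which we remove by a further interpolation. Along the whole arc, the $v$-gradient vanishes and its derivative has rank two.

Construct three disjoint arcs in this way:

- From $(-c,0,-1)$, turn above height $-3$ and ascend indefinitely along $v=(-3,0)$.
- From $(c,0,1)$, turn below height $3$ and descend along $v=(c,3)$ to height $-5$.
- From $(-c,0,1)$, turn above height $3$ and descend along $v=(3,0)$ to height $-5$.

Translate coordinates so that the ascending line is the $s$-axis and the descending arcs end at $s=0$. Use a cutoff to obtain a function $g$ that is unchanged near the cube and the arcs, and equals $|v|^2/2$ outside a compact set. Then replace $g(v,s)$ by $g(v,\theta(s))$, where $\theta$ is smooth and nondecreasing, $\theta(s)=s$ for $|s|\ge1$, and $\theta(0)=\theta'(0)=0$. Take $B_0$ large enough to contain the support of $g-|v|^2/2$, the cube, and the parts of the arcs off the axis.

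Write $p=(p_v,p_s)$ and $e=(e_v,e_s)$. The set $W$ is given by
$$\nabla_vg=R,\qquad R:=\varepsilon^{-1}\bigl(\nabla_v\psi-p_v+p_se_v/e_s\bigr),$$
and $R$ has small Lipschitz norm. Near $\partial B$ the equation reads $v=R(y)$, which gives the first assertion.

Near each arc, take as coordinates $\nabla_vg$ and a parameter along the arc. The contraction principle shows that $W$ is there a single nearby arc, which is a graph over $s$ with small slope along the vertical parts. These arcs meet the cube at three of the four points in Lemma 4.1. The remaining assertions follow. □

### 4.3 Necessity of the Curvature Condition

**Theorem 4.3** *Let $n\ge4$ and $F=\nabla f$ with $f\in C^3(\mathbb R^n)$. Suppose Assumption 3.1 fails at some point. Then there are a compact convex set $C$ of dimension four and a nonempty open set of starting points $a$ for which $\Gamma_a$ branches. Moreover, $\Gamma_a$ contains two arcs that converge, as $\lambda\to1$, to different strict local minimizers of $f$ on $C$.*

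**Proof** Restrict $f$ to a four-dimensional affine subspace through the offending point that is parallel to $F$ there and to the offending plane. By (2), it suffices to treat this restriction. Choose orthonormal coordinates so that the point is the origin, the plane is the $v$-plane, and $F(0)$ points along the positive $w$-axis. Write $F=(F_y,F_w)$.

*The set.* Near the origin, the surface $f=f(0)$ is a $C^3$ graph $w=\varphi_0(y)$. We have $\nabla\varphi_0(0)=0$, and the $v$-block of $\nabla^2\varphi_0(0)$ is positive definite. So there are $K\ge\gamma>0$ and a closed ball $D$ about the origin on which
$$\nabla^2\varphi_0+K\hat e\hat e^\top\succeq2\gamma I .$$
Choose $\varepsilon>0$ so that $\varepsilon\nabla g$ has Lipschitz constant at most $\gamma/2$. For small $r>0$, put
$$\psi=\varepsilon g+\tfrac12Ks^2,\qquad\psi_r(y)=r^2\psi(y/r),\qquad\varphi=\varphi_0+\psi_r .$$
Then $\varphi$ is convex on $D$, and $\partial_s\psi\ge Ks/2$ for $s\ge0$.

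Let $B$ be a ball as in Lemma 4.2, centered at the origin. Outside $\operatorname{int}(rB)$, the function $\psi_r$ equals $q:=(\varepsilon|v|^2+Ks^2)/2$. Fix $0<w_0<\min_{\partial D}(\varphi_0+q)$, and set
$$C=\{(y,w):y\in D,\ \varphi(y)\le w\le w_0\}.$$
The constraint $y\in D$ is never active. The normals to $C$ are
$$u=\mu(\nabla\varphi(y),-1)+\mu'(0,1),\qquad\mu,\mu'\ge0,\tag{9}$$
where a multiplier vanishes if its constraint is inactive.

The $C^2$ map $\nabla\varphi_0+F_y/F_w$ vanishes on the graph of $\varphi_0$. It therefore equals $(w-\varphi_0(y))h(y,w)$ for a $C^1$ map $h$. On the graph of $\varphi$, this gives
$$F_y+F_w\nabla\varphi=F_w\,(\nabla\psi_r+\psi_rh).\tag{10}$$
We take $D$ small enough, independently of $r$, that $F_w>0$, $|y^\top h|<1$ and $|w|<1/2$ on $C$.

*The solutions.* A solution of VI$(F,C)$ has $\mu=F_w+\mu'>0$. It therefore lies on the graph of $\varphi$ and satisfies
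$$F_w(\nabla\psi_r+\psi_rh)+\mu'\nabla\varphi=0 .$$
Outside $\operatorname{int}(rB)$, the inner product of the left side with $y$ is
$$F_w\,q\,(2+y^\top h)+\mu'y^\top\nabla(\varphi_0+q)>0 .$$
So every solution has $y\in\operatorname{int}(rB)$.

*The zero set.* Let $a=(a_y,a_w)$ be close to $(\hat e,-1)$. In (2), the last component gives $\mu=\mu'+w+tF_w-a_w>0$. Thus every zero lies on the graph of $\varphi$. For $y=rY$ with $Y\in B$, we have $\mu'=0$. By (10), condition (2) then becomes
$$trF_w\,p(Y)=e(Y),\tag{11}$$
where
$$p(Y)=\nabla\psi(Y)+r\psi(Y)h,\qquad e(Y)=a_y-rY-(\varphi(rY)-a_w)\nabla\varphi(rY).$$
As $r\to0$ and $a\to(\hat e,-1)$, these maps tend to $\nabla\psi$ and $\hat e$ in Lipschitz norm. Fix a small $r$ and a neighborhood of $(\hat e,-1)$ for which Lemma 4.2 applies. By (11), the zeros with $Y\in B$ correspond homeomorphically to the points of $W$ with $p_s>0$. In particular, none has $t=0$.

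Thus $\Gamma_a$ starts outside $rB$, and by Lemma 2.2 it accumulates at a solution inside. It must cross $r\,\partial B$. Since $p_s<0$ near the lower pole, it contains the upper point of $W\cap\partial B$.

We have $p(y^i)=0$, so the two lower arcs of $X$ end at $y^1$ and $y^2$. On them $\psi=O(s^2)$. Consequently
$$p_s\ge\tfrac12Ks-O(rs^2)>0\qquad\text{on }X\setminus\{y^1,y^2\}$$
when $r$ is small. This connected set therefore corresponds to a subset of $\Gamma_a$. It contains a junction, and $t\to\infty$ at $y^1$ and $y^2$.

Finally, $f(x)-f(0)$ has the sign of $w-\varphi_0(y)=(w-\varphi(y))+\psi_r(y)$. Near $ry^i$, the function $\psi_r$ is a positive definite quadratic form in $y-ry^i$. So both limit points are strict local minimizers. □

Together with Theorem 3.2, this gives an exact criterion for optimization problems.

**Corollary 4.4** *Let $f\in C^3(\mathbb R^n)$ and $F=\nabla f$. The following are equivalent.*

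1. *For every nonempty compact convex $C$, the set $\Gamma_a$ is a simple curve for almost every $a$.*
2. *Either $n\le3$, or Assumption 3.1 holds throughout $\mathbb R^n$.*

### 4.4 Other Homotopy Maps

The set in Theorem 4.3 was built for the homotopy (1). We now construct a single problem that works against general homotopies
$$\Phi(\lambda,x,u)=0,\qquad u\in N_C(x),\quad0\le\lambda<1,\tag{12}$$
where $\Phi$ is continuous for $0\le\lambda\le1$ and $\Phi(1,x,u)=F(x)+u$ near the solution.

**Theorem 4.5** *There are a compact convex set $C\subset\mathbb R^4$ and an affine map $F$, the gradient of a concave quadratic, with the following properties.*

1. VI$(F,C)$ *has the unique solution $x^*=0$. The boundary of $C$ is $C^{1,1}$ near $x^*$, and its normal line there is the $w$-axis.*
2. *Let $\Phi$ be any homotopy (12) that is strictly differentiable at $p^*=(1,x^*,-F(x^*))$. Suppose $d:=\partial_\lambda\Phi(p^*)$ does not lie on the $w$-axis. Then every component of the zero set whose closure contains $p^*$ contains infinitely many disjoint junctions.*

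*In particular, for (1) and (4), the component of the starting point branches infinitely often for every $a$ off the $w$-axis.*

**Proof** *The problem.* For small $\sigma>0$, write
$$\psi^1(y):=\sigma^2g((y-\hat e)/\sigma)+\tfrac12s^2=\tfrac12|y|^2+\chi(y).$$
Fix $\sigma$ so small that $|\nabla\chi|\le1/4$ and $\hat e+\sigma B_0\subset\{|y-\hat e|<1/2\}$.

Let $(e_j)$ be a dense sequence in the unit sphere. Choose rotations $O_j$ with $O_je_j=\hat e$, and put $r_j=10^{-j}$. Define
$$\psi(y):=\tfrac12|y|^2+\sum_{j\ge1}r_j^2\,\chi(O_jy/r_j).$$
The summands are supported in the disjoint shells $r_j/2<|y|<3r_j/2$. So $\nabla\psi$ is Lipschitz, and $y^\top\nabla\psi(y)\ge|y|^2/2$.

Choose $M>0$ so that $\varphi=\psi+M|y|^2/2$ is strongly convex, and set
$$C=\{(y,w):\varphi(y)\le w\le1\},\qquad F(y,w)=(-My,1).$$
By (9), a solution has $\mu=1+\mu'\ge1$, $w=\varphi(y)$, and $\mu(\nabla\psi(y)+My)=My$. Taking the inner product with $y$ gives $y=0$. This proves the first assertion.

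*Reduction to three variables.* Near the solution, the graph of $N_C$ is parameterized by $x=(y,\varphi(y))$ and $u=\mu(\nabla\varphi(y),-1)$. Put $\tau=1-\lambda$ and $d=(d_y,d_w)$. Then (12) becomes
$$\nabla\psi(y)-\tau d_y+E_1=0,\qquad1-\mu-\tau d_w+E_2=0.\tag{13}$$
Here $E_1$ and $E_2$ are negligible at $(\tau,y,\mu)=(0,0,1)$. The term $(\mu-1)\nabla\varphi(y)$, which is negligible, is included in $E_1$. We extend $E_1$ and $E_2$ evenly to $\tau<0$.

Let $e=d_y/|d_y|$. Take the $e$-component of the first equation together with the second equation. Their linear part in $(\tau,\mu)$ is nonsingular. By the contraction principle, there is $\tau_0>0$ such that, for small $y$, they have exactly one solution with $|\tau|,|\mu-1|\le\tau_0$. This solution is Lipschitz in $y$ and equals $(0,1)$ at $y=0$.

Substituting it into $E_1$ gives a negligible map $E(y)$. Near $p^*$, the zero set is thus homeomorphic to
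$$\{y:\ \nabla\psi(y)+E(y)\text{ is a positive multiple of }e\}.\tag{14}$$

*The junctions.* Pass to a subsequence with $e_j\to e$, and use the variable $Y=O_jy/r_j$. On $1/2\le|Y|\le2$, condition (14) says that $p:=\nabla\psi^1+E^j$ is a positive multiple of $O_je$, where
$$E^j(Y):=O_jE(r_jO_j^\top Y)/r_j .$$
Now $O_je\to\hat e$, and $E^j\to0$ in Lipschitz norm on $|Y|\le2$. After the affine change of variable $Y\mapsto(Y-\hat e)/\sigma$, Lemma 4.2 applies on this ball for all large $j$ in the subsequence.

The resulting continuum $X_j$ lies in the half-space $Y_3\ge1$, where $p_s>0$. So it belongs to (14). Near the lower pole, $p_s<0$. Hence (14) has exactly one point with $|y|=2r_j$, and that point lies in $X_j$.

Let $\Gamma$ be a component whose closure contains $p^*$. It meets each of the neighborhoods
$$\{|y|<2r_j,\ \tau<\tau_0,\ |\mu-1|<\tau_0\}.$$
Zeros in the closure of this neighborhood have $\tau,|\mu-1|=O(r_j)$. For large $j$, therefore, $\Gamma$ is not contained in the neighborhood, and it can leave only through $|y|=2r_j$. Thus $\Gamma\supset X_j$ for infinitely many $j$, and these continua are disjoint.

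For (1) we have $d_y=a_y$, and for (4) we have $d_y=(1+M)a_y$. In both cases the zero set is bounded, so the component of the starting point reaches $p^*$ by Lemma 2.2. □

The differentiability hypothesis holds for $\lambda F_C(z)+(1-\lambda)H_0(z)$ with any locally Lipschitz start system $H_0$. In that case $d=-H_0(z^*)$, where $z^*$ is the zero of $F_C$. So if $H_0$ is random and $H_0(z^*)$ has a density, then with probability one no component that reaches the solution is a simple curve.

## 5 A Homotopy for All Compact Convex Sets

Theorem 4.5 leaves room for homotopies that are not differentiable at $\lambda=1$. We now give one that works in every dimension and needs only one projection and one value of $F$ per evaluation.

Let $C$ be compact and convex, and let $F$ be Lipschitz on $C$. Then $F_C(z)=z-T(z)$, where $T(z)=Pz-F(Pz)$ is bounded and Lipschitz. Choose $b$ with $T(\mathbb R^n)\subset(-b,b)^n$, a Lipschitz constant $L$ for $T$, and $K>L+1$.

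Let $\operatorname{saw}$ be the function of period four that equals $\xi$ on $[-1,1]$ and $2-\xi$ on $[1,3]$. With $h=(1-\lambda)b$, define
$$\tilde\rho_a(\lambda,z):=\rho_a(\lambda,z)+K\omega(\lambda,z),\qquad\omega_i:=\operatorname{mid}\bigl(z_i-b,\ h\operatorname{saw}(z_i/h),\ z_i+b\bigr),\tag{15}$$
where mid denotes the median. At $\lambda=1$ the middle argument is zero. Thus $\tilde\rho_a$ is continuous, and $\tilde\rho_a(1,\cdot)=F_C$ on $[-b,b]^n$.

**Theorem 5.1** *With $C$, $F$, $b$ and $K$ as above, the following holds for almost every $a\in(-b,b)^n$. The zero set of $\tilde\rho_a$ in $\lambda<1$ is a one-dimensional topological manifold, made of a locally finite family of Lipschitz graphs over $\lambda$. Its only boundary point is $(0,a/(1+K))$. The component of this point is a simple curve along which $\lambda\to1$, and its accumulation points at $\lambda=1$ are zeros of $F_C$.*

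**Proof** We have
$$\tilde\rho_a=z-\lambda T(z)-(1-\lambda)a+K\omega .$$
If $z_i\ge b$, then $\omega_i\ge0$, and the $i$th component is positive. Likewise it is negative if $z_i\le-b$. So all zeros lie in $(-b,b)^n$. On this cube $\tilde\rho_a(0,z)=(1+K)z-a$, which has one zero, of degree one.

A locally finite family of hyperplanes divides the region $\lambda<1$ into cells, on each of which $\omega_i$ equals $\pm z_i$ plus an affine function of $\lambda$. Extending the formula for one cell to all $(\lambda,z)$ gives an equation
$$Dz=\lambda T(z)+c(\lambda),\tag{16}$$
where $c$ is affine and $D$ is diagonal with entries $1\pm K$. Since $L\|D^{-1}\|<1$, equation (16) has a unique solution $z(\lambda)$ for each $\lambda\in[0,1]$, and this solution is Lipschitz. This describes the zero set inside a cell, and also near the starting point, where $\omega=z$.

The zero set is the level set at $a$ of the locally Lipschitz map
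$$(z-\lambda T(z)+K\omega)/(1-\lambda).$$
For almost every $a$, it misses all intersections of two distinct hyperplanes, since these have dimension $n-1$. By (L2), we may also assume that $a$ is a regular value of the restriction to each hyperplane. A zero on a hyperplane $\Pi$ is then an isolated zero of $\tilde\rho_a|_\Pi$, with degree $\pm1$.

Consider either of the two cells adjacent to such a zero. The graph defined by (16) passes through the zero and meets $\Pi$ nowhere else nearby. Suppose both halves of the graph lay on the same side of $\Pi$. A small translation of $\Pi$ toward the other side would then leave (16) with no nearby zero on the translated hyperplane. This contradicts the nonzero degree.

So exactly one half of the graph lies in the cell. Each of the two cells contributes one arc, and the zero set is a manifold. Lemma 2.2 completes the proof. □

## 6 Conclusions

For $C^2$ functions, convexity alone supports the probability-one guarantee up to dimension three. In higher dimensions, Corollary 4.4 identifies exactly the $C^3$ objectives for which the guarantee holds over all compact convex sets. Whether Assumption 3.1 is also necessary when $\nabla F$ is not symmetric remains open.

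The negative results concern the exact zero set. They do not say that a numerical method must fail to find a solution, and they do not apply to homotopies that smooth the projection, as in [4, 5]. They do show that, for general convex sets, randomizing a Lipschitz start system cannot substitute for such a modification.

The homotopy (15) is a modification that keeps the exact projection. It is related in spirit to the simplicial homotopies of Eaves [9], but it does not interpolate the equations, and within each cell its zero is computed by a contraction. It can introduce many turning points, and we make no claim about its efficiency.
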